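# Dominant-System Bounds on the Mean Peak Age of Information Can Converge Slowly at Every Network Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean peak age of information (PAoI) in a Poisson bipolar ALOHA network is usually bounded through dominant systems. The system of degree one saturates the interferers, and the system of degree two lets them operate in the system of degree one. This paper asks how much can be gained by continuing to degree $k$, even if every system is evaluated exactly. We consider non-preemptive queues without storage, Bernoulli arrivals of rate $\lambda_a$, access probability $\xi<1$, and Rayleigh fading. Suppose that the SIR threshold is at most $c_\alpha\ln\frac1{1-\xi}$, where $c_\alpha>0$ depends on the path-loss exponent, and that $\lambda_a$ is sufficiently small. We prove that at every positive density, almost surely, the error at every link is at least $k^{-(\ln\ln k)^C}$ for all large $k$. The same lower bound holds for the spatial moments. In contrast, the error decays geometrically when $\lambda_a^2>\xi(1-\lambda_a)$. The lower bound comes from a configuration of $n$ links whose buffers remember their initial state for $\exp(n/(\ln n)^C)$ slots, which is optimal up to the logarithmic factor.

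## I. Introduction

When many sources report status updates over a shared channel, their queues are coupled. A source with an undelivered update causes interference, and this keeps other queues occupied. Freshness metrics such as the age of information [2] and its peak value [3] are therefore hard to compute in large networks.

Mankar, Abd-Elmagid and Dhillon [1] addressed this coupling with a dominant system of the second degree. Their simulations show that it is much more accurate than saturating the interferers. The construction can be repeated, and one might expect each repetition to remove a fixed fraction of the remaining error. We show that this can fail at every link, however sparse the network is.

### A. Prior Art

Dominant systems for ALOHA go back at least to Rao and Ephremides [4], and the second-degree refinement is due to Bonald *et al.* [5]. For the age in Poisson networks, first-degree bounds appear in [6] and second-degree bounds in [1]. A parallel line of work decouples the queues and solves a fixed-point equation [7], [8]. For a mobile model with age thresholds, [9, Cor. 3] states that the fixed-point iteration converges geometrically. Slow mixing in finite random-access networks with high activation rates is studied in [10]. We know of no earlier lower bound on the error of the degree-$k$ system in a Poisson network.

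Our argument uses two ideas from other fields. The first is the Griffiths effect, by which rare regions slow down a disordered system. For planar finite-range disordered Ising models in this regime, the disorder-averaged relaxation is of order $\exp(-(\ln t)^{2+o(1)})$ [11]. The exponent two arises because a region resists change only in proportion to its perimeter.

The second idea is storage with noisy components. It goes back to von Neumann [12], and to Tsirelson [13], Toom [14] and Gács [15] for local interactions. Recent work includes [16], [17]. We use von Neumann's redundancy, recursive triplication in the spirit of [13], and the merge-and-halve counting of Munro and Paterson [18]. Here the components must be ALOHA links, so the construction can use neither negation nor exact gate delays. It must also resist change almost in proportion to its number of links.

### B. Contributions

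The lower bounds assume that

$$\beta\le c_\alpha\ln\frac1{1-\xi}\qquad\text{and}\qquad\lambda_a\le\lambda_0(\xi).\tag{H}$$

Here $\beta$ is the SIR threshold, and $c_\alpha,\lambda_0(\xi)>0$ are fixed in Section IV-A and Appendix B. The first condition admits every $\xi$ if $\beta$ is small, and every $\beta$ if $\xi$ is close to one.

1. Under (H) and at any density, the degree-$k$ bound on the non-preemptive mean PAoI eventually has error at least $\exp(-(\ln k)^{1+o(1)})$ at every link (Theorem 3). This rules out geometric convergence, and even the perimeter rate $\exp(-c(\ln k)^2)$.
2. Under (H), there are networks of $n$ links that need degree $\exp(n/(\ln n)^C)$ to reach error $e^{-Cn}$. Degree $e^{O(n)}$ always suffices (Theorem 2).
3. Some restriction on $\lambda_a$ is necessary, since convergence is geometric when $\lambda_a^2>\xi(1-\lambda_a)$ (Theorem 1).

## II. System Model

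We use the model of [1]. The sources $x_i$ form a Poisson process of density $\lambda_{\rm sd}>0$. The destination $y_i$ lies at distance $R$ from $x_i$ in a uniform direction. We write $\Phi$ for the set of links and rescale so that $R=1$. For a path-loss exponent $\alpha>2$, put $g_{ij}=\beta\|x_j-y_i\|^{-\alpha}$. Almost surely, $\sum_{j\ne i}g_{ij}<\infty$ for all $i$.

Probabilities are conditional on $\Phi$, except in Corollary 1 and Appendix D. The letter $C$ denotes constants that depend only on the system parameters and may change from line to line.

### A. Queue Dynamics

Each link $i$ has, in each slot $t\in\mathbb Z$, an arrival indicator $a_i(t)$ of mean $\lambda_a\in(0,1)$, an access indicator $c_i(t)$ of mean $\xi\in(0,1)$, and a variable $u_i(t)$ uniform on $[0,1]$. All of these are independent.

Let $X_i(t)=1$ if source $i$ holds an update in slot $t$. The source transmits if $X_i(t)c_i(t)=1$. Under Rayleigh fading, transmissions succeed independently given the set of transmitters. The success probability and success indicator can thus be written as

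$$q_i(t;X)=\prod_{j\ne i}(1+g_{ij})^{-X_jc_j(t)},\qquad S_i(t;X)=c_i(t)\mathbf 1\{u_i(t)\le q_i(t;X)\}.$$

The buffers evolve by

$$X_i(t+1)=\max\{a_i(t+1),\,X_i(t)[1-S_i(t;X(t))]\}.\tag{1}$$

The right side is nondecreasing in $X(t)$. We call $\omega_i(t)=(c_i(t),u_i(t),a_i(t+1))$ the variables of slot $t$.

### B. Dominant Systems

**Definition 1 (Degree $k$).** Let $X^{(0)}\equiv1$. For $k\ge1$, let

$$X_i^{(k)}(t+1)=\max\{a_i(t+1),\,X_i^{(k)}(t)[1-S_i(t;X^{(k-1)}(t))]\}.\tag{2}$$

Going back to the last arrival at link $i$ determines $X_i^{(k)}$ uniquely.

Degrees one and two are Steps 1 and 2 of [1], before the approximations that turn Step 2 into a formula. By induction, $X^{(k)}$ is nonincreasing in $k$. The interferer sets are therefore nested, so sharing $u_i(t)$ gives the same joint law as sharing the fading.

The limit $X^{(\infty)}$ is a stationary solution of (1), because $\sum_jg_{ij}<\infty$. The same induction shows that it dominates every other stationary solution. We measure errors against $X^{(\infty)}$. The error against any other steady state is at least as large.

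### C. AoI Metric

The PAoI is the service time of one delivered update plus the time until the next delivery. Let $\bar A_i^{(k)}$ be its mean at link $i$ under the non-preemptive discipline, and let $\pi_i^{(k)}=\mathbb P[X_i^{(k)}(t)=1]$. We omit the superscript when $k=\infty$, and we put $\mathcal Z_a=1/\lambda_a-1$.

**Lemma 1.** *For $k\ge1$,*

$$\bar A_i^{(k)}-\bar A_i=\frac{2\mathcal Z_a(\pi_i^{(k)}-\pi_i)}{(1-\pi_i^{(k)})(1-\pi_i)}\ \ge\ 2\mathcal Z_a(\pi_i^{(k)}-\pi_i).\tag{3}$$

*If $Y$ solves (1) with $Y(0)\equiv1$, then $X^{(k)}(t)\le Y(t)$ for $0\le t\le k$.*

*Proof.* Let $\nu$ be the delivery rate of a link with occupancy $\pi$. Stationarity gives $1-\pi=(1-\lambda_a)(1-\pi+\nu)$, so $\nu=(1-\pi)/\mathcal Z_a$. The mean time between deliveries is $1/\nu$, and the mean service time is $\pi/\nu$ by Little's law. Hence $\bar A=\mathcal Z_a(1+\pi)/(1-\pi)$, which gives (3). The last claim follows from (2) by induction on $t$. ∎

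## III. Convergence under Frequent Updates

**Theorem 1.** *Let $\gamma=\xi(1-\lambda_a)/\lambda_a^2<1$. Then for every link and every $k\ge1$,*

$$\bar A_i^{(k)}-\bar A_i\le2\mathcal Z_a(1-\pi_i^{(1)})^{-2}\gamma^k.$$

*Proof.* Put $\Delta^{(k)}=X^{(k)}-X^{(\infty)}$ and $e_k=\sup_i\mathbb E\Delta_i^{(k)}(t)$. By (1) and (2),

$$\Delta_i^{(k)}(t+1)\le(1-a_i(t+1))\big[\Delta_i^{(k)}(t)+S_i(t;X^{(\infty)}(t))-S_i(t;X^{(k-1)}(t))\big].$$

For fixed $X$ we have $\mathbb ES_i(t;X)=\xi\prod_{j\ne i}(1-\theta_jX_j)$, where $\theta_j=\xi g_{ij}/(1+g_{ij})$. Telescope this product and use $X_l^{(\infty)}(t)\ge a_l(t)$. The variable $\Delta_j^{(k-1)}(t)$ is independent of $(a_l(t))_{l\ne j}$. So the difference of the two success indicators has mean at most

$$\xi e_{k-1}\sum_{j\ne i}\theta_j\prod_{l\ne i,j}(1-\lambda_a\theta_l)\le\xi e_{k-1}/\lambda_a .$$

The inequality holds because $\lambda_a$ times the sum is the probability that exactly one of a family of independent events occurs. Thus $e_k\le(1-\lambda_a)(e_k+\xi e_{k-1}/\lambda_a)$, that is, $e_k\le\gamma e_{k-1}$. Now apply (3). ∎

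## IV. A Finite Configuration with Long Memory

From now on we assume (H).

### A. Gates Made of Links

A *gate* has a list of inputs, which are gates and may include itself. Its Boolean value is 1 when at least two entries of the list are 1. We use the lists $(h,h)$, $(h,h')$, $(h,h,h',h')$ and $(h,h',h'')$, which give a relay, AND, OR and MAJ.

A *circuit* is a finite set of gates, possibly with cycles. It has *load* $Q$ if its gates are placed on $\mathbb Z^2$, at most $Q$ per point, each within sup-distance one of its inputs.

A *layout* places the gates of a circuit without self-inputs at sites $p_v\in\mathbb R^2$, with $\|p_v-p_h\|=1$ whenever $h$ is an input of $v$. Distinct sites are at least $s_0$ apart, where $s_0\le0.01$ is an absolute constant fixed in Appendix B. Put

$$L=\ln\frac1{\lambda_a},\quad\rho=\ln\frac1{1-\xi},\quad m=\Big\lceil\frac{10^6L}{\rho}\Big\rceil,\quad w=\frac{2L}{3\xi m},\quad r=\Big(\frac{\beta}{e^w-1}\Big)^{1/\alpha}.$$

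For each entry $h$ in the list of $v$, we install a *bundle* of $m$ links. Their sources are at $p_v$. Their destinations are at distance one from $p_v$ and distance $r$ from $p_h$. Thus transmissions from site $h$ jam this bundle and keep its buffers full.

For small $\lambda_a$, (H) gives $m\beta\le2\cdot10^6c_\alpha L$ and $r^\alpha\le\beta/w\le3\cdot10^6c_\alpha$. The sum of $\|p_{v'}-p_h\|^{-\alpha}$ over $v'\ne h$ is bounded in terms of $\alpha$, since the sites are separated. We can therefore fix $c_\alpha$ so that $r\le s_0/4$ and

$$\sum_{v'\ne h}4m\beta\,(\|p_{v'}-p_h\|/2)^{-\alpha}\le0.03L .$$

Consequently there is an $\eta>0$ such that the following bounds hold even if every endpoint is moved by up to $\eta$. For a link $i$ in a bundle reading $h$,

$$0.99w\le\ln(1+g_{ij})\le1.01w\quad\text{for sources }j\text{ at site }h,\qquad\sum_{j\text{ at other sites}}g_{ij}\le0.03L.\tag{4}$$

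All statements below allow such perturbations.

We run a layout in isolation, either as it is or *attenuated*, which means that each $q_i$ is multiplied by $1/e$. In both cases $q_i\ge q_*:=\exp(-1-5mw-0.03L)$.

Slot $t$ is *1-forced* for link $i$ if $c_i(t)=a_i(t+1)=1$. It is *0-forced* if $c_i(t)=1$, $u_i(t)\le q_*$ and $a_i(t+1)=0$. A $\sigma$-forced slot gives $X_i(t+1)=\sigma$. Each of these two events has probability at least a constant $p_*>0$.

### B. Reliable Gates

**Definition 2 (Realization).** A $(T,\varepsilon,\ell)$-*realization* of a circuit $\mathcal C$ is a layout, possibly of a larger circuit, whose links are divided among the gates of $\mathcal C$, at most $\ell$ per gate. It specifies two kinds of events for each gate $v$, slot $t$ and $\sigma\in\{0,1\}$.

- "$v$ *shows* $\sigma$ at $t$" depends only on the transmissions of the links of $v$ in $[t-T,t]$. Showing 1 is preserved when transmissions are added, and it excludes showing 0.
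- "$v$ has a $\sigma$-*fault* at $t$" depends only on the variables $\omega$ of the links of $v$ in $[t-T,t]$.

The following must hold for all trajectories, attenuated or not.

- **(R1)** Suppose that inputs sufficient to give $v$ the value $\sigma$ show $\sigma$ throughout $[t-T,t-1]$. If $v$ has no $\sigma$-fault at $t$, then it shows $\sigma$ at $t$.
- **(R2)** If all links of $v$ are $\sigma$-forced throughout $[t-T,t]$, then $v$ shows $\sigma$ and has no $\sigma$-fault at $t$.
- **(R3)** A $\sigma$-fault at $t$ has probability at most $\varepsilon$. This remains true conditionally on all links of $v$ being $\sigma$-forced during any given initial segment of $[t-T,t]$.

Faults of different gates are independent, because the gates own different links.

**Lemma 2.** *Assume (H). For every small $\varepsilon>0$ there are $T,\ell\le(\ln\frac1\varepsilon)^C$ such that every circuit of load 13 has a $(T,\varepsilon,\ell)$-realization. The layout is connected if the circuit is.*

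*Proof.* The proof is in Appendix B. ∎

### C. The Memory

**Lemma 3.** *Assume (H). For every large power of two $N$, there is a connected layout of $n$ links, with $N\le n\le N(\ln N)^C$, that has the following property. Let $Y^+$ be its buffer process started full at time 0. Let $Y^-$ be its attenuated process started empty, with the same variables $\omega$. Then*

$$\mathbb P\big[Y_i^+(t)=1\text{ and }Y_i^-(t)=0\text{ for some }i\big]\ge\tfrac12\qquad\text{for all }0\le t\le e^N.$$

*Proof.* The proof is in Appendix C. ∎

The bit is stored in $N$ cells, and their majority is broadcast back to all of them. A broadcast along thin wires is comparatively easy to corrupt, so the cells must not obey it promptly. Each cell is therefore guarded by latches that open only through a rare local accident. A short wrong broadcast then changes almost no cells, whereas a long correct one repairs almost all of them.

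**Theorem 2.** *(i) Assume (H). Let the $n$ links of Lemma 3 be part of a network in which the outside links $j$, if any, satisfy $\sum_jg_{ij}\le1$ for each of these $n$ links $i$. Then one of the $n$ links has*

$$\pi_i^{(k)}-\pi_i\ge e^{-Cn}\quad\text{and}\quad\bar A_i^{(k)}-\bar A_i\ge e^{-Cn}\qquad\text{for all }1\le k\le e^{N/2}.$$

*(ii) For any parameters, every network of $n$ links satisfies $\bar A_i^{(k)}-\bar A_i\le e^{Cn}(1-\lambda_a^n)^k$.*

*Proof.* (i) By monotonicity it suffices to take $k=\lfloor e^{N/2}\rfloor$. Consider three events.

- $E_0$: slot $-1$ is 0-forced for all $n$ links.
- $E_1$: each of these links has an arrival in each interval $((l-1)k,lk]$, $1\le l\le k$.
- $E_2$: the event of Lemma 3 at $t=k^2$.

For large $N$ we have $\mathbb P[E_1]\ge1-nk(1-\lambda_a)^k\ge3/4$. The event $E_0$ is independent of $E_1\cap E_2$. So all three occur with probability at least $p_*^n/4$.

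On $E_0$, $X^{(\infty)}(0)$ vanishes on the layout. Outside links reduce each $q_i$ by at most a factor $e$. Hence $X^{(\infty)}(t)\le Y^-(t)$ on the layout for $t\ge0$.

On $E_1$, we claim that $X^{(l)}(t)\ge Y^+(t)$ on the layout for $t\ge lk$ and $0\le l\le k$. This is clear for $l=0$. For $l\ge1$, both buffers of link $i$ are full at its arrival in $((l-1)k,lk]$. From then on, the claim for $l-1$ and (2) preserve the inequality.

On $E_0\cap E_1\cap E_2$, some link therefore has $X_i^{(k)}(k^2)=1$ and $X_i^{(\infty)}(k^2)=0$. Thus the sum of $\pi_i^{(k)}-\pi_i$ over the $n$ links is at least $p_*^n/4$. Now apply (3).

(ii) The process $Y$ of Lemma 1 agrees with $X^{(\infty)}$ once all links have had an arrival in the same slot. So $\pi_i^{(k)}-\pi_i\le(1-\lambda_a^n)^k$. A lone transmitter always succeeds, so $1-\pi_i^{(k)}\ge(1-\lambda_a)\xi(1-\xi)^{n-1}$. Apply (3) again. ∎

## V. Lower Bound in the Poisson Network

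**Lemma 4.** *Assume (H). Almost surely, for every large power of two $N$, $\Phi$ contains a translated and perturbed copy of the layout of Lemma 3 that meets the condition of Theorem 2(i). Its distance from the origin is between $n$ and $\exp(n(\ln n)^C)$.*

*Proof.* The proof is in Appendix D. ∎

**Theorem 3.** *Let $\alpha>2$, $\xi\in(0,1)$ and $\lambda_{\rm sd}>0$, and assume (H). There is a constant $C$ such that, almost surely, every link $i$ satisfies*

$$\pi_i^{(k)}-\pi_i\ge k^{-(\ln\ln k)^C}\qquad\text{and}\qquad\bar A_i^{(k)}-\bar A_i\ge k^{-(\ln\ln k)^C}$$

*for all $k\ge k_0(\Phi,i)$.*

*Proof.* We first show that an error at one link causes an error at every other link. Put $\underline q_i=\prod_{l\ne i}(1+g_{il})^{-1}>0$. We claim that, for $j\ne i$,

$$\pi_i^{(k+1)}-\pi_i\ge\lambda_a(1-\lambda_a)\xi^2\,\underline q_i\,g_{ij}\,(\pi_j^{(k)}-\pi_j).\tag{5}$$

Suppose that $X_j^{(k)}(t)=1$ and $X_j^{(\infty)}(t)=0$. Independently of this, with probability $\lambda_a(1-\lambda_a)\xi^2$, we have $a_i(t)=c_i(t)=c_j(t)=1$ and $a_i(t+1)=0$. In that case

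$$q_i(t;X^{(\infty)}(t))\ge(1+g_{ij})\,q_i(t;X^{(k)}(t)).$$

So $u_i(t)$ falls between the two success probabilities with probability at least $\underline q_ig_{ij}$. Link $i$ then empties in the true system and stays full at degree $k+1$. This proves (5).

Given a large $k$, let $N$ be the least power of two with $e^{N/2}\ge k$. Then $N\le4\ln k$ and $n\le(\ln k)(\ln\ln k)^C$. Lemma 4 and Theorem 2(i) give a link $j\ne i$ with

$$\pi_j^{(k)}-\pi_j\ge e^{-Cn}\qquad\text{and}\qquad g_{ij}\ge\exp(-n(\ln n)^C).$$

Insert these bounds in (5), and use $\pi_i^{(k)}\ge\pi_i^{(k+1)}$ and (3). For large $k$, the factors that do not depend on $k$ are absorbed by increasing $C$ by one. ∎

**Corollary 1.** *Assume (H). Let $P_b^{(k)}$ and $P_b$ be the $b$-th spatial moments of $\bar A^{(k)}$ and $\bar A$ at the typical link. For all large $k$ and all $b\ge1$,*

$$P_b^{(k)}-P_b\ge k^{-(\ln\ln k)^C}.$$

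*Proof.* The moments are finite, since the saturated success probability has all negative moments when $\xi<1$ [19]. For $x\ge y\ge1$ we have $x^b-y^b\ge x-y$. Theorem 3 holds almost surely at the typical link, and $k_0\le k$ with probability at least $1/2$ for large $k$. ∎

**Corollary 2.** *Assume (H), and start the true network with all buffers full. Almost surely, every link has $\mathbb P[Y_i(t)=1]-\pi_i\ge t^{-(\ln\ln t)^C}$ for all large $t$.*

*Proof.* By Lemma 1, $Y(t)\ge X^{(t)}(t)$. ∎

**Remark 1.** The preemptive discipline has the same buffer process [1]. Theorem 3 therefore also holds for its mean time between deliveries, $\mathcal Z_a/(1-\pi_i)$. We make no claim about the remaining term of the preemptive PAoI, which is not given by a formula in $\pi_i$ alone.

**Remark 2.** The result is asymptotic, and our constants $c_\alpha$ and $\lambda_0$ are very small. It does not contradict the accuracy observed in [1] at the parameters simulated there. It shows that low density alone cannot guarantee fast convergence.

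## VI. Conclusion

We studied how far the dominant-system bounds on the non-preemptive mean PAoI can be improved by raising their degree. With frequent updates, the error decays geometrically. Under (H), it is eventually at least $k^{-(\ln\ln k)^C}$, at every link and every density. The cause is a rare configuration that stores one bit for nearly the longest time possible for its size. This paper does not prove a matching upper bound for the Poisson network, and it does not decide whether the restriction on $\beta$ can be removed.

## Appendix

### A. Two Facts about Circuits

A *module* is a set of gates, with some input connections declared external, that is acyclic once these connections are cut. Its designated outputs all compute the same monotone function of the external inputs. A module shows $\sigma$ if all its outputs do. It has a fault if one of its gates does.

**Composition.** *Consider a module of depth at most $d$ whose gates satisfy (R1). Suppose that external inputs sufficient for the value $\sigma$ show $\sigma$ throughout $[t-dT,t-1]$, and that the module has no $\sigma$-fault in $[t-dT,t]$. Then it shows $\sigma$ at $t$.*

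To see this, give the other external inputs the value $1-\sigma$. By induction on $e$, each gate of depth $e$ with Boolean value $\sigma$ shows $\sigma$ throughout $[t-(d-e)T,t]$.

**Spreading.** *By inserting relays, a circuit of load $Q$ can be turned into one of load 13. Each gate is replaced by at most $10Q$ gates, and self-inputs are left unchanged.*

Move gate number $j\in\{0,\dots,Q-1\}$ at the point $(a,b)$ to $(Qa+j,Qb+j)$. Attach to it a *bus* of $3Q$ relays, which carries its value along its row to the columns $Q(a-1),\dots,Q(a+2)-1$. For each distinct input $h\ne v$ of a gate $v$, add a chain of at most $2Q$ relays in the column of $v$, leading from the bus of $h$ to $v$. Each point then carries at most one original gate, three bus relays and nine chain relays.

We assign to $v$ its bus and its incoming chains. A module then remains a module, and its outputs become the buses of its former outputs.

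### B. Proof of Lemma 2

*Step 1: the gates of a layout.* Say that $v$ shows 1 at $t$ if at least $1.8\xi m$ sources at $p_v$ transmit, and that it shows 0 if at most $1.2\xi m$ do. For small $\lambda_a$, (4) gives the following for a link in a bundle reading $h$:

$$q_i\le\lambda_a^{1.18}\ \text{ if }h\text{ shows }1,\qquad q_i\ge\lambda_a^{0.85}\ \text{ if }h\text{ shows }0.$$

Let $T=\lceil\lambda_a^{-1.1}\rceil$ and $T'=\lceil\lambda_a^{-0.9}\rceil$. We use two properties of a link at slot $t$.

- It is *loaded* if $a_i(s+1)=1$ for some $s\in[t-T,t-1]$, and $u_i(s)>\lambda_a^{1.18}$ for all $s$ in this range.
- It is *cleared* if $a_i(s+1)=0$ for all $s\in[t-T',t-1]$, and some $s$ in this range has $c_i(s)=1$ and $u_i(s)\le\lambda_a^{0.85}$.

If $h$ shows 1 throughout $[t-T,t-1]$, the loaded links reading $h$ are full at $t$. If it shows 0 throughout, the cleared links are empty. For small $\lambda_a$, each property fails with probability at most $\lambda_a^{0.05}$, independently across links and of the indicators $c(t)$.

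We define the faults of $v$ at $t$ as follows.

- A 1-fault occurs if some bundle of $v$ has more than $0.03\xi m$ links that are not loaded, or fewer than $0.9\xi m$ loaded links with $c_i(t)=1$.
- A 0-fault occurs if some bundle has more than $0.03\xi m$ links that are not cleared, or more than $1.05\xi m$ links with $c_i(t)=1$.

As an exception, no $\sigma$-fault is declared when all links of $v$ are $\sigma$-forced throughout $[t-T,t]$. In that case $v$ shows $\sigma$ anyway, which gives (R2). Property (R1) holds because $2\cdot0.9=1.8$ and $3\cdot0.03+1.05<1.2$.

The first condition in each fault has probability at most $2^m\lambda_a^{0.0015\xi m}\le\lambda_a^{23}$ per bundle, for small $\lambda_a$. For the second, we claim that a $\mathrm{Bin}(m',\xi)$ variable with $m'\le m$ deviates from its mean by more than $0.05\xi m$ with probability at most $2\lambda_a^{23}$.

- If $\rho\le35$, then $\xi\ge\rho/36$, and the Chernoff bound $2e^{-\xi m/1200}$ suffices.
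- If $\rho>35$, the deviation needs at least $0.04m$ zeros. This has probability at most $2^me^{-0.04\rho m}\le e^{-0.02\rho m}$.

A fault thus has probability at most $\lambda_a^{20}$. These estimates survive $\sigma$-forcing of a proper initial segment of $[t-T,t]$. Indeed, 1-forcing only helps a link to be loaded, 0-forcing only helps it to be cleared since $q_*\le\lambda_a^{0.85}$, and $c(t)$ is unaffected. This proves (R3).

*Step 2: laying out a circuit of load 13.* Put gate number $j\in\{0,\dots,12\}$ of the point $(a,b)$ at $(13a+j,13b)/100$. Gates are then at least $0.01$ apart, and each is within distance one of its inputs.

For each distinct input $h\ne v$ of $v$, choose a unit vector $e'$ with $\|p_v-p_h-e'\|=1$. Insert three relays at

$$p_h+e,\qquad p_h+e+e',\qquad p_v+e,$$

where $e$ is a unit vector still to be chosen. For a self-input, insert two relays that form a unit equilateral triangle with $p_v$, the first at $p_v+e$. All connections now have length one.

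Choose the vectors $e$ one at a time. As $e$ rotates, each new site moves around a unit circle. The number of sites within distance three of $p_v$ is bounded by an absolute constant, and each of them excludes directions of total measure $O(s_0)$. So for a small absolute $s_0$, some $e$ keeps all sites $s_0$ apart.

Gate $v$ and its at most nine incoming relays form a module of depth four. Declare a $\sigma$-fault at $t$ when this module has one in $[t-4T,t]$. By composition, we obtain a realization with

$$T_0=5T,\qquad\varepsilon_0=50T\lambda_a^{20},\qquad\ell_0=22m .$$

*Step 3: triplication.* Suppose that every circuit of load 13 has a $(T_j,\varepsilon_j,\ell_j)$-realization. Given such a circuit, replace each gate $v$ by three copies. A copy consists of a gate of the same type and, for each distinct input $h$, a private MAJ gate reading the three copies of $h$. The load is now at most 156. After spreading, each copy is a module of at most $d=6240$ gates. Realize the resulting circuit.

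Say that $v$ shows $\sigma$ at $t$ if two of its copies show $\sigma$ throughout $[t-dT_j,t]$. Say that $v$ has a $\sigma$-fault at $t$ if two of its copies have $\sigma$-faults in $[t-2dT_j,t]$.

Composition, applied at each slot of $[t-dT_j,t]$ to two copies without faults, gives (R1). Property (R2) is inherited. An initial segment of a window meets each subwindow in an initial segment, and the copies are independent. Hence (R3) holds, with

$$T_{j+1}=3dT_j,\qquad\ell_{j+1}=3d\ell_j,\qquad\varepsilon_{j+1}=3(3d^2T_j\varepsilon_j)^2 .$$

The quantity $z_j=243d^6T_j^2\varepsilon_j$ satisfies $z_{j+1}=z_j^2$. Fix $\lambda_0(\xi)$ so that all earlier estimates hold and $z_0\le1/e$. Then $\varepsilon_j\le\exp(-2^j)$, and $j=\lceil\log_2\ln\frac1\varepsilon\rceil$ proves the lemma. ∎

### C. Proof of Lemma 3

*Step 1: approximate majority.* Let $N=2^h$. We build a module with an input and an output at each of the points $(1,0),\dots,(N,0)$. Its function $f$ will equal $\sigma$ whenever at least $3N/4$ inputs equal $\sigma$.

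Each node of a binary tree stores a number in $\{0,\dots,4h\}$ in unary. A leaf stores $4h$ times its input. A node whose children store $z$ and $z'$ stores $\lfloor(z+z')/2\rfloor$. Its $l$-th digit is the OR of $[z\ge a]\wedge[z'\ge a']$ over $a+a'=2l$, where conditions of the form $[z\ge0]$ are omitted.

If $\bar x$ is the average input, the root stores a number in $[4h\bar x-h/2,\,4h\bar x]$. We let $f$ be digit $2h$ of the root. Place each node at its leftmost leaf, and carry the digits and $f$ along the line by relays. The load is $O(h^3)$.

We also need the exact majority of $K$ inputs, with $K$ odd. Counting in unary computes it with $O(K^2)$ gates.

*Step 2: the circuit.* Take $\varepsilon=N^{-20}$, and let $T,\ell\le(\ln N)^C$ be given by Lemma 2. These do not depend on the circuit. Put

$$\kappa=p_*^{3T\ell},\qquad M=\lceil N^2/\kappa\rceil,\qquad D=N^3 .$$

Let $K$ be the least odd integer with $K\ge\ln M$. Then $K\le(\ln N)^C$.

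*Cell* $j$ is a group of $K$ modules $W_{j,1},\dots,W_{j,K}$ at the point $(j,0)$. Two *latch* gates $r_j$ and $o_j$ sit at the same point. The *broadcast* is a group of $K$ modules $B_1,\dots,B_K$. Write $W_j$ and $B$ for the majorities of these groups. They are recomputed by private gates wherever they are used. The connections are

$$B_l\leftarrow f(W_1,\dots,W_N),\qquad W_{j,l}\leftarrow\mathrm{MAJ}(W_j,\ r_j\wedge B,\ o_j\vee B),$$

$$r_j\leftarrow r_j\wedge B,\qquad o_j\leftarrow o_j\vee B .$$

The load is $O(K^3+Kh^3)$. Spread this circuit and realize it by Lemma 2. It has at most $N(\ln N)^C\le N^2$ gates, and between $N$ and $N(\ln N)^C$ links. Composition applies to every module with $D$ in place of $dT$. Let $U_j$ consist of the two latches of cell $j$, their buses, and the modules that feed $B$ to them.

We analyze $Y^-$, and "fault" will mean 0-fault. The analysis of $Y^+$ is the same after exchanging 0 with 1 and $r_j$ with $o_j$. Extend $Y^-$ to the past by making all negative slots 0-forced. By (R2), every gate shows 0 and has no fault at negative times. By (R3), all later fault probabilities are still at most $\varepsilon$.

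*Step 3: local rules.* We use the following terms.

- A group *holds* at $t$ if more than half of its modules show 0 throughout $[t-D,t]$.
- A latch *holds* at $t$ if its bus shows 0 throughout $[t-D,t]$.
- A group *crashes* at $t$ if more than half of its modules have a fault in $[t-2D,t]$.

Composition gives two rules.

**(a)** If at least $3N/4$ cells hold at each slot of $[t-D-1,t-1]$, then the broadcast holds at $t$ unless it crashes at $t$.

**(b)** Suppose that at each slot of $[t-D-1,t-1]$, both members of one of the pairs {cell $j$, broadcast}, {cell $j$, $r_j$}, {$o_j$, broadcast} hold. Then cell $j$ holds at $t$ unless it crashes at $t$.

Divide time into *frames* of $10D$ slots. For the next two rules, suppose that the broadcast holds throughout the frame $[\tau,\tau+10D)$. If the modules feeding the latches have no fault in this frame, they show 0 from $\tau+D$ to its end.

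**(c)** If $t\ge\tau+10D$ and $U_j$ has no fault in $[\tau,t]$, then $r_j$ holds at $t$.

Indeed, the AND gate $r_j$ shows 0 from $\tau+D+T$ to the end of the frame. Its self-input then keeps it at 0, whatever the broadcast does. Its bus follows by composition.

A *repair* of cell $j$ in this frame is the event that all of the following occur:

- The links of the gate $o_j$ are 0-forced during $[\tau+D,\tau+D+2T]$.
- The gate $o_j$ has no fault later in the frame.
- The other gates of $U_j$ have no fault in the frame.

**(d)** If a repair occurs and cell $j$ does not crash in the frame, then the cell holds during the last $4D$ slots of the frame.

Indeed, $o_j$ shows 0 during $[\tau+D+T,\tau+D+2T]$ by (R2). Both of its inputs then show 0, so (R1) keeps it at 0 until the frame ends. Thus $o_j$ holds from $\tau+4D$ on, and (b) applies.

By (R3), a repair has probability at least $\kappa(1-10DN^2\varepsilon)\ge\kappa/2$.

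*Step 4: the bit survives.* Group the frames into *rounds* of $M$ frames, with round 0 starting at time 0. A frame is *bad* if the broadcast crashes in it, and *good* otherwise. Cell $j$ is *lost* in round $s\ge0$ if one of the following happens.

1. The cell crashes in this round.
2. $U_j$ has a fault in a frame of this round that is bad or immediately precedes a bad frame.
3. No good frame of this round contains a repair of cell $j$.

By convention, no cell is lost in round $-1$.

Suppose that at most $N/8$ cells are lost in each of the rounds $0,\dots,J$. We claim that at every slot $t$ of a round $s\le J$, each cell that is lost in neither round $s-1$ nor round $s$ holds. In particular, at least $3N/4$ cells hold.

We use induction on $t$. By the induction hypothesis and (a), the broadcast holds at all slots of good frames before $t$. Take a cell $j$ as in the claim. It holds during the last $4D$ slots of some good frame $F$ of round $s-1$. This follows from (d), or from the forced past if $s=0$.

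Consider any slot $t'<t$ in or after $F$. If its frame is good, the broadcast holds at $t'$. Otherwise $r_j$ holds at $t'$, by (c) applied from the last good frame before $t'$. Rule (b) therefore shows, slot by slot, that cell $j$ keeps holding up to $t$. This proves the claim.

*Step 5: probabilities.* The modules of a group have independent faults. So a group crashes at a given slot with probability at most

$$2^K(3DN^2\varepsilon)^{K/2}\le N^{-K}\le M^{-\ln N}.$$

The probability $p$ that it crashes in a given frame thus satisfies $(M+1)p\le1/N$.

Crashes and repairs in a frame depend only on the variables of that frame and the preceding one. Frames of equal parity are therefore independent. Hence a round, together with the next frame, contains $2N$ or more bad frames with probability at most $2((M+1)p)^N\le2N^{-N}$.

Now condition on the variables of the broadcast, and suppose that there are fewer than $2N$ such bad frames. The cells are then lost in this round independently, each with probability at most

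$$\frac1N+4N\cdot10DN^2\varepsilon+(1-\kappa/2)^{M/2-2N}\le\frac2N .$$

So, for large $N$, more than $N/8$ cells are lost in a given round with probability at most

$$2N^{-N}+2^N(2/N)^{N/8}\le e^{-2N}.$$

Fix $t\le e^N$ and take a union bound over the rounds up to time $t+T$, for both processes. With probability at least $1/2$, at time $t+T$ at least $3N/4$ cells hold 0 in $Y^-$ and at least $3N/4$ cells hold 1 in $Y^+$. Some gate then shows 0 in $Y^-$ and 1 in $Y^+$.

Suppose that $Y^+(t)\le Y^-(t)$ coordinatewise. This order would persist, because $Y^-$ is the attenuated process. That gate would then also show 1 in $Y^-$, which is impossible. Hence some link has $Y_i^+(t)=1$ and $Y_i^-(t)=0$. ∎

### D. Proof of Lemma 4

View $\Phi$ as a Poisson process of source positions and directions. Assign to each bundle a box of positions and directions within the tolerance $\eta$. At most four bundles share a site, so the boxes can be disjoint and have a common measure that does not depend on $N$.

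Put $R_1=(\ln n)^{2/(\alpha-2)}$ and $R_2=n^{3/(\alpha-2)}$. Call an integer translate of the layout *present* if the following conditions hold.

1. Each box contains exactly $m$ links.
2. No other source lies within distance $R_1$ of a site.
3. Each unit lattice square within distance $R_2$ of a site contains at most $\ln n$ other sources.

The first two conditions are independent, and their probabilities are at least $e^{-Cn}$ and $e^{-CnR_1^2}$. Given them, the third has probability at least $1/2$. This is because it involves at most $n^C$ squares, and the Poisson tail at $\ln n$ is smaller than every power of $1/n$. So a translate is present with probability at least $p_N=\exp(-n(\ln n)^C)$.

The layout is connected, so its diameter is at most $n+2$. Take $\lceil N/p_N\rceil$ translates along a line, separated from each other and from the origin by $n^C$. For large $C$, they are present independently. None is present with probability at most $e^{-N}$. By the Borel–Cantelli lemma, almost surely one is present for every large $N$, at a distance in the stated range.

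It remains to bound $\sum_jg_{ij}$ over the outside links. By conditions 2 and 3, the sources within distance $R_2$ of a site contribute at most $C(\ln n)R_1^{2-\alpha}=C/\ln n$.

For the other sources, the Borel–Cantelli lemma gives an almost surely finite $C_\Phi$ such that the unit square at $z\in\mathbb Z^2$ contains at most $C_\Phi\ln(2+\|z\|)$ sources. The translate lies within distance $e^{n^2}$ of the origin. So these sources contribute at most $CC_\Phi n^2R_2^{2-\alpha}=CC_\Phi/n$. The total is less than one for large $N$. ∎

## References

[1] P. D. Mankar, M. A. Abd-Elmagid, and H. S. Dhillon, "Spatial distribution of the mean peak age of information in wireless networks," *IEEE Trans. Wireless Commun.*, 2021; arXiv:2006.00290.

[2] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" in *Proc. IEEE INFOCOM*, 2012.

[3] M. Costa, M. Codreanu, and A. Ephremides, "On the age of information in status update systems with packet management," *IEEE Trans. Inf. Theory*, 2016.

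[4] R. R. Rao and A. Ephremides, "On the stability of interacting queues in a multiple-access system," *IEEE Trans. Inf. Theory*, 1988.

[5] T. Bonald, S. Borst, N. Hegde, and A. Proutière, "Wireless data performance in multi-cell scenarios," in *Proc. ACM SIGMETRICS*, 2004.

[6] Y. Hu, Y. Zhong, and W. Zhang, "Age of information in Poisson networks," arXiv:1809.02981.

[7] H. H. Yang, A. Arafa, T. Q. S. Quek, and H. V. Poor, "Spatiotemporal analysis for age of information in random access networks under last-come first-serve with replacement protocol," arXiv:2109.08825.

[8] X. Sun, F. Zhao, H. H. Yang, W. Zhan, X. Wang, and T. Q. S. Quek, "Optimizing age of information in random-access Poisson networks," arXiv:2101.00817.

[9] F. Zhao, N. Pappas, C. Ma, X. Sun, T. Q. S. Quek, and H. H. Yang, "Age-threshold slotted ALOHA for optimizing information freshness in mobile networks," arXiv:2312.10888.

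[10] A. Zocca, S. C. Borst, and J. S. H. van Leeuwaarden, "Slow transitions, slow mixing and starvation in dense random-access networks," arXiv:1403.3325.

[11] F. Cesi, C. Maes, and F. Martinelli, "Relaxation of disordered magnets in the Griffiths' regime," *Commun. Math. Phys.*, 1997.

[12] J. von Neumann, "Probabilistic logics and the synthesis of reliable organisms from unreliable components," in *Automata Studies*, 1956.

[13] B. S. Tsirelson, "Reliable storage of information in a system of locally interacting unreliable elements," in *Lecture Notes in Math.*, vol. 653, 1978.

[14] A. L. Toom, "Stable and attractive trajectories in multicomponent systems," in *Multicomponent Random Systems*, 1980.

[15] P. Gács, "Reliable cellular automata with self-organization," *J. Stat. Phys.*, 2001.

[16] S. Chakraborty and J. Y. Lee, "Renormalization for robust memory without synchronization," arXiv:2610.40651.

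[17] S. Balasubramanian, M. Davydova, T.-C. Lin, and R. Thorngren, "A thermally and perturbatively stable classical spin model in two dimensions," arXiv:2610.22548.

[18] J. I. Munro and M. S. Paterson, "Selection and sorting with limited storage," *Theor. Comput. Sci.*, 1980.

[19] M. Haenggi, "The meta distribution of the SIR in Poisson bipolar and cellular networks," *IEEE Trans. Wireless Commun.*, 2016.
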